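# A Short Proof of Identifiability for Zero-Inflated Poisson Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-inflated Poisson Bayesian networks (ZIPBNs) model causal relationships among counts with excess zeros. Choi, Chapkin and Ni showed that their graphs are identifiable from observational data. We give a simpler proof, consisting of one second derivative and one cancellation. The derivative shows that all children of a node bend the log-probability in the same direction, so they cannot mask one another. The cancellation shows that two networks with the same distribution have no last node at which they disagree. The proof identifies the graph and all parameters at every parameter value. It uses neither Markov equivalence nor faithfulness, and it cites no earlier identifiability result.

## 1 Introduction

This paper concerns the recovery of a causal graph from the distribution of zero-inflated counts. Conditional independence can determine a Bayesian network (BN) only up to its Markov equivalence class, so singling out one graph requires a restriction on the conditional distributions.

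For continuous data, sufficient restrictions include linear models with non-Gaussian noise (Shimizu *et al.*, 2006) and linear Gaussian models with equal noise variances (Peters & Bühlmann, 2014). In nonlinear models with additive Gaussian noise, Rolland *et al.* (2022) recognized childless nodes from second derivatives of the log-density.

For counts, Park & Raskutti (2015) identified Poisson BNs by overdispersion, and Park & Park (2019) treated generalized hypergeometric BNs by moment ratios. Song *et al.* (2026) carried the second-derivative idea over to counts by using second differences. Their theorem requires one-parameter exponential-family conditionals whose canonical parameter is nonlinear in each parent. It does not cover ZIPBNs, which have two parent-dependent parameters and affine predictors.

Choi *et al.* (2020) introduced ZIPBNs and gave the identifiability theorem studied here. Choi & Ni (2023) extended it to zero-inflated generalized hypergeometric models; see Ni (2026) for a survey. We compare with the 2020 proof, which is the simplest we know for ZIPBNs and is the one on which recent work still relies (Taskin *et al.*, 2026). That proof first restricts attention to Markov equivalent graphs and uses their common skeleton. It then runs an induction that tracks reversed edges and four groups of parameters. Each stage rests on the assertion, stated without a separate argument, that a multivariate identity among linear, exponential and logistic terms forces certain coefficients to vanish.

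We keep two ideas from Choi *et al.* (2020): differencing the log-probability at positive counts, and working backward along a topological ordering. Detecting childless nodes by curvature is the idea of Rolland *et al.* (2022) and Song *et al.* (2026), and convexity of the Bernoulli and Poisson log-normalizers is classical. Our contribution is to use the *sign* of the curvature and to compare whole conditional distributions instead of coefficients. The multivariate identity then becomes a sum of nonnegative numbers equal to zero. Skeletons, reversed edges and coefficient matching are no longer needed, and neither is the separate parent-selection stage of curvature methods.

## 2 Zero-inflated Poisson Bayesian networks

### 2.1 Sampling model

Let $\mathcal G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,p\}$. When $k\to j$, we call $k$ a parent of $j$ and $j$ a child of $k$. A ZIPBN $(\mathcal G,\boldsymbol\theta)$ has real parameters $\boldsymbol\theta=\{\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\delta,\boldsymbol\gamma\}$. They define functions $\eta_j\in(0,1)$ and $\lambda_j>0$ of $\boldsymbol x\in\mathbb R^p$ by

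$$
\log\frac{\eta_j}{1-\eta_j}=\delta_j+\sum_k\alpha_{jk}x_k,
\qquad
\log\lambda_j=\gamma_j+\sum_k\beta_{jk}x_k .
$$

As in Choi *et al.* (2020, Section 2.1), the edges are exactly the nonzero coefficient pairs:

$$
k\to j\quad\Longleftrightarrow\quad(\alpha_{jk},\beta_{jk})\ne(0,0). \tag{1}
$$

In particular, $\alpha_{jj}=\beta_{jj}=0$. The joint probability of $\boldsymbol x\in\{0,1,2,\dots\}^p$ is

$$
P(\boldsymbol x)=\prod_{j=1}^p f_j(\boldsymbol x),
\qquad
f_j(\boldsymbol x)=\eta_j\,I(x_j=0)+(1-\eta_j)\frac{e^{-\lambda_j}\lambda_j^{x_j}}{x_j!}, \tag{2}
$$

where $I(\cdot)$ is the indicator function. Each factor $f_j$ is positive, sums to one over $x_j$, and depends only on $x_j$ and the coordinates of the parents of $j$.

### 2.2 Identifiability

We work under *causal sufficiency*: all $p$ variables are observed, so the observational distribution is $P$.

**Theorem 1.** *If two ZIPBNs $(\mathcal G,\boldsymbol\theta)$ and $(\tilde{\mathcal G},\tilde{\boldsymbol\theta})$ on $V$ have the same joint distribution, then $\mathcal G=\tilde{\mathcal G}$ and $\boldsymbol\theta=\tilde{\boldsymbol\theta}$.*

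Distinct DAGs therefore share no ZIPBN distribution. In particular, they are not distribution equivalent, which is Theorem 1 of Choi *et al.* (2020). The coefficients may have either sign, and an edge may act through $\eta_j$ alone or through $\lambda_j$ alone.

The idea is that, at positive counts, $-\log(x_j!\,f_j)$ is strictly convex in $x_k$ if $k\to j$ and affine in $x_k$ otherwise. A product of factors thus reveals whether it contains a child of $k$. Take the last node $k$, in a topological ordering of $\mathcal G$, whose factors in the two networks differ, and cancel all later factors. What remains contains no child of $k$ in the first network, hence none in the second. The two factors of node $k$ are then proportional as functions of $x_k$, and both sum to one, so they are equal. Section A of the Supplementary Material gives the complete proof, and Section B applies it to two other families.

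Faithfulness, the requirement that the graph imply every conditional independence of $P$, plays no role. This matters because ZIPBNs can be unfaithful, contrary to a side remark of Choi *et al.* (2020). Section C gives an example. Faithfulness therefore cannot justify restricting Theorem 1 to Markov equivalent pairs, and our proof makes no such restriction.

## Broader Impact

Consistency arguments for ZIPBN structure learning, such as that of Taskin *et al.* (2026), need identifiability at the true parameter value against every competing DAG. The proof here makes that step easy to verify. It is a population statement and gives no guarantee under hidden confounding or model misspecification.

---

# Supplementary Material

## A. Proof of Theorem 1

**Convexity.** Fix $j,k\in V$, and let $\boldsymbol x$ have $x_k=t$ and all other coordinates equal to $1$. For real $t$, put

$$
g_{jk}(t)=-\log(1-\eta_j)+\lambda_j-x_j\log\lambda_j .
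$$

By (2), $g_{jk}(t)=-\log\{x_j!\,f_j(\boldsymbol x)\}$ at $t=1,2,3$. The term $x_j\log\lambda_j$ is affine in $t$, because $x_j$ is constant if $j\ne k$ and $\lambda_j$ is constant if $j=k$. Since $d\eta_j/dt=\alpha_{jk}\eta_j(1-\eta_j)$ and $d\lambda_j/dt=\beta_{jk}\lambda_j$, we get

$$
g_{jk}''(t)=\alpha_{jk}^2\,\eta_j(1-\eta_j)+\beta_{jk}^2\,\lambda_j .
$$

By (1), $g_{jk}$ is strictly convex if $k\to j$ and affine otherwise. So the number $c_{jk}=g_{jk}(1)-2g_{jk}(2)+g_{jk}(3)$, which is determined by $f_j$, satisfies

$$
c_{jk}>0\ \text{ if }k\to j,\qquad c_{jk}=0\ \text{ otherwise}. \tag{3}
$$

**Cancellation.** Mark the quantities of the second network with tildes. Label the nodes so that every edge of $\mathcal G$ points from a smaller to a larger label. Suppose that $f_k\ne\tilde f_k$ for some $k$, and take the largest such $k$. Dividing $P=\tilde P$ by the common positive factors with $j>k$ gives

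$$
\prod_{j\le k}f_j(\boldsymbol x)=\prod_{j\le k}\tilde f_j(\boldsymbol x)
\qquad\text{for all }\boldsymbol x\in\{0,1,2,\dots\}^p. \tag{4}
$$

Multiplying by $\prod_{j\le k}x_j!$ and taking logarithms shows that $\sum_{j\le k}g_{jk}(t)=\sum_{j\le k}\tilde g_{jk}(t)$ at $t=1,2,3$. Hence, by (3) and the labeling,

$$
\sum_{j\le k}\tilde c_{jk}=\sum_{j\le k}c_{jk}=0 .
$$

By (3) for the second network, no $j<k$ is a child of $k$ in $\tilde{\mathcal G}$ either. Thus none of the factors with $j<k$, on either side of (4), depends on $x_k$. Summing (4) over $x_k$, with all other coordinates fixed, gives

$$
\prod_{j<k}f_j(\boldsymbol x)=\prod_{j<k}\tilde f_j(\boldsymbol x).
$$

Dividing (4) by this identity yields $f_k=\tilde f_k$, a contradiction. Therefore $f_j=\tilde f_j$ for every $j$, and (3) gives $\mathcal G=\tilde{\mathcal G}$.

The factors also determine the parameters. With the other coordinates fixed, let $q_1$ and $q_2$ be the values of $f_j$ at $x_j=1$ and $x_j=2$. Then $\lambda_j=2q_2/q_1$ and $1-\eta_j=q_1e^{\lambda_j}/\lambda_j$. The affine functions $\log\lambda_j$ and $\log\{\eta_j/(1-\eta_j)\}$ are determined by their values at the origin and the unit vectors, so $\boldsymbol\theta=\tilde{\boldsymbol\theta}$. $\square$

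## B. Identifiability of Poisson and Negative Binomial Bayesian Networks

This section and the next are not needed for Theorem 1. The cancellation step uses only (3) and the three properties of the factors listed after (2), so it transfers to other families.

For log-linear Poisson BNs, set $\eta_j\equiv0$ and let $k\to j$ mean $\beta_{jk}\ne0$. Then $g_{jk}''=\beta_{jk}^2\lambda_j$, so (3) holds and the graph is identifiable. This recovers the Poisson result in Section B of the supplement of Choi *et al.* (2020).

For zero-inflated negative binomial BNs, replace the Poisson component in (2) by a negative binomial distribution with mean $\lambda_j$ and known size $r_j>0$. For $x_j\ge1$,

$$
f_j=(1-\eta_j)\,h_j(x_j)\,\frac{\lambda_j^{x_j}}{(r_j+\lambda_j)^{x_j+r_j}},
\qquad
h_j(x)=\frac{\Gamma(x+r_j)\,r_j^{r_j}}{\Gamma(r_j)\,x!}.
$$

Use $1/h_j(x_j)$ in place of $x_j!$, so that $g_{jk}=-\log(1-\eta_j)+(x_j+r_j)\log(r_j+\lambda_j)-x_j\log\lambda_j$. Then

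$$
g_{jk}''=\alpha_{jk}^2\,\eta_j(1-\eta_j)+\beta_{jk}^2\,\frac{(1+r_j)\,r_j\lambda_j}{(r_j+\lambda_j)^2}.
$$

Again (3) holds, and the cancellation step identifies the graph.

## C. An Unfaithful ZIPBN

Let $\sigma(z)=1/(1+e^{-z})$, and consider the DAG with edges $1\to2$, $1\to3$, $2\to4$ and $3\to4$. Set every $\lambda_j=1$ and

$$
\eta_1=\tfrac12,\qquad \eta_2=\sigma(x_1),\qquad \eta_3=\sigma(-x_1),\qquad \eta_4=\sigma(\delta+x_2+x_3).
$$

Let $\boldsymbol X$ follow this ZIPBN, and put $w=\sigma(X_1)\sigma(-X_1)$. Given $X_1$, the sum $X_2+X_3$ is a mixture of Poisson distributions with means $0,1,2$ and weights $w,\,1-2w,\,w$. Write $m_r=\mathbb E\,\sigma(\delta+N_r)$, where $N_r$ is Poisson with mean $r$. Then

$$
\mathbb E(\eta_4\mid X_1)=m_1+w\,D(\delta),\qquad D(\delta)=m_0-2m_1+m_2 .
$$

By dominated convergence, $D$ is continuous, $e^{-\delta}m_r\to\exp\{r(e-1)\}$ as $\delta\to-\infty$, and $e^{\delta}(1-m_r)\to\exp\{r(e^{-1}-1)\}$ as $\delta\to\infty$. Consequently,

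$$
\lim_{\delta\to-\infty}e^{-\delta}D(\delta)=\{1-\exp(e-1)\}^2>0,
\qquad
\lim_{\delta\to\infty}e^{\delta}D(\delta)=-\{1-\exp(e^{-1}-1)\}^2<0 .
$$

Hence $D(\delta)=0$ for some $\delta$. At that value, the distribution of $X_4$ given $X_1$ is zero-inflated Poisson with rate $1$ and constant inflation probability $m_1$. So $X_1$ and $X_4$ are independent although the graph contains the path $1\to2\to4$. This network is unfaithful, and Theorem 1 identifies it nonetheless.
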